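# A Direct Proof of the Generalized Conjugate Directions Theorem

Claude

*Autonomous unpublished manuscript*

## *Abstract*

Dennis and Turner established finite termination, conjugacy, and subspace optimality for an algorithm that minimizes a positive definite quadratic over the span of its previous steps and any new direction not orthogonal to the gradient. Their proof is a simultaneous induction on the parts of a nine-part theorem. We prove the whole theorem from one subspace inclusion and one identity. The seven general parts need no induction, and the two Krylov parts, under the original additional hypothesis, need only a one-line induction and a dimension count. The same argument proves the corresponding theorem for the truncated algorithm.

## *Key words*

Conjugate directions, conjugate gradients, subspace minimization, Krylov subspaces, truncated methods.

## Introduction

We give a short proof of the main theorem of Dennis and Turner (1986), which concerns the solution in exact arithmetic of

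$$Hx=h,\quad\text{where } H\in\mathbb R^{n\times n}\text{ is symmetric positive definite.}$$

Their Generalized Conjugate Directions (GCD) algorithm includes the conjugate gradient method of Hestenes and Stiefel (1952), its preconditioned form, and the conjugate residual method. At step $k$ it minimizes a quadratic over the span of the earlier steps $p_1,\dots,p_{k-1}$ and a new direction $d_k$.

The original proof shows that $p_k$ can replace $d_k$ without changing this span, and it carries a list of properties from each step to the next. Our point is that equality of the two spans is never needed. It suffices that $p_k$ lies in the space searched, and this is true by construction. Optimality and orthogonality then hold at every step separately. Three more assertions follow by substituting three vectors into one identity, and the rest is counting dimensions.

The ingredients are familiar. That an exact subspace step lies in the search space and leaves a gradient orthogonal to it is standard; see, for example, Lemma 3.1 of Kuruzov, Dorofeev, and Gasnikov (2026). The closest argument we know is that of Ek and Forsgren (2021), who take the new direction to be the gradient. They show that steps are nonzero and conjugate by comparing consecutive optimality conditions, as we do. Their termination proof uses mutual orthogonality of the gradients, which fails for general $d_k$, and they leave the Krylov statements aside. Vandenberghe's lecture notes also derive conjugacy and identity (vii) below from optimality, but for iterates defined on Krylov subspaces from the outset. The dimension count we use is customary for Krylov bases (Saad, 2003). Our contribution is an arrangement of these ideas that proves the full theorem, for arbitrary admissible directions, without the simultaneous induction.

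## The Generalized Conjugate Directions Algorithm

Let

$$q(x)=\tfrac12x^THx-h^Tx,\qquad x^*=H^{-1}h,\qquad \bar r_k=h-Hx_k=-\nabla q(x_k).$$

We write $sp$ for linear span and put $K(d,B,k)=sp\{d,Bd,\dots,B^{k-1}d\}$.

We need one fact from calculus. Since $H$ is positive definite, $q$ has a unique minimizer on any translate of a subspace $S$. The gradient there is orthogonal to $S$, because the derivative of $q$ along each vector of $S$ vanishes.

*GCD Algorithm*

Start from $x_0=0$. For $k=1,2,\dots$:

1. Stop if $\bar r_{k-1}=0$.
2. Choose any $d_k$ with $d_k^T\bar r_{k-1}\ne0$.
3. Let $x_k$ minimize $q$ on $S_k=sp\{p_1,\dots,p_{k-1},d_k\}$.
4. Set $p_k=x_k-x_{k-1}$, so that $\bar r_k=\bar r_{k-1}-Hp_k$.

A direction can always be chosen when $\bar r_{k-1}\neq0$, since $d_k=\bar r_{k-1}$ qualifies. In the following statement, indices refer to steps that the algorithm performs.

*Theorem 1 (Dennis and Turner):* Let $H$ be symmetric positive definite. The GCD algorithm has these properties.

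- (i) It performs at most $n$ steps, and it stops at $x_{k-1}$ exactly when $x_{k-1}=x^*$.
- (ii) $x_k$ is the minimizer of $q$ on $sp\{p_1,\dots,p_k\}$.
- (iii) $p_k\ne0$.
- (iv) $\bar r_k^Tp_j=0$ for $1\le j\le k$.
- (v) $p_i^THp_j=0$ for $i\ne j$.
- (vi) $\dim sp\{p_1,\dots,p_k\}=k$.
- (vii) $p_k^THp_k=p_k^Th$.

Suppose also that, for some matrix $B$, we have $d_j\in sp\{d_1,Bp_1,\dots,Bp_{j-1}\}$ for all $j\le k$. Then:

- (viii) $sp\{p_1,\dots,p_k\}=K(d_1,B,k)$, and hence $x_k$ minimizes $q$ on $K(d_1,B,k)$.
- (ix) $\bar r_k^TBp_i=0$ for $1\le i\le k-1$.

*Proof:*

Put $V_k=sp\{p_1,\dots,p_k\}$ and $V_0=\{0\}$. Both $x_k$ and $x_{k-1}=p_1+\dots+p_{k-1}$ lie in $S_k$, so their difference $p_k$ does too. Thus at every step

$$x_k\in V_k\subseteq S_k,\qquad \bar r_k\perp S_k, \tag{1}$$

which gives (ii) and (iv). Since $Hp_k=\bar r_{k-1}-\bar r_k$, it also gives

$$v^THp_k=v^T\bar r_{k-1}\qquad\text{for all } v\in S_k. \tag{2}$$

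We make three choices of $v$.

- For $v=d_k$, the right side is nonzero. This proves (iii).
- For $v=p_i$ with $i<k$, the right side is zero by (iv). This proves (v).
- For $v=p_k$, the right side is $p_k^T(h-Hx_{k-1})$, which equals $p_k^Th$ by (v). This proves (vii).

Nonzero vectors that are orthogonal in the inner product $u^THv$ are independent. Hence (vi) holds and $k\le n$. As the stopping test is $0=\bar r_{k-1}=H(x^*-x_{k-1})$, we have (i).

Now assume the additional hypothesis, and write $K_j=K(d_1,B,j)$, with $K_0=\{0\}$. If $j\le k$ and $V_{j-1}\subseteq K_{j-1}$, then $d_j\in sp\{d_1\}+BK_{j-1}=K_j$, so $V_j\subseteq S_j\subseteq K_j$. By induction, $V_j\subseteq K_j$ for all $j\le k$. Since $\dim K_k\le k=\dim V_k$, we get $V_k=K_k$, which is (viii). Finally, for $i<k$ we have $Bp_i\in BK_{k-1}\subseteq K_k=V_k$, so (iv) gives (ix). •

The appeal to (iv) at step $k-1$ is not an induction hypothesis, because (1) has already been proved for every step. In the original proof, by comparison, (ii) goes through the equality $V_k=S_k$, part (vi) requires an argument that $d_k\notin V_{k-1}$, and (v) and (vii) are proved in alternation, each using the other. Those arguments, the descent argument for (iii), and the separate treatment of $k=1$ have all been removed. The equality $V_k=S_k$ is now a by-product of (1) and (vi).

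We have written the additional hypothesis for all $j\le k$, which is how the original proof uses it. It would not suffice at $j=k$ alone. Take $H=I$ in $\mathbb R^3$, $h=e_1+e_2+e_3$, and $d_j=e_j$, so that $p_j=e_j$. With $B=e_3e_1^T$ we have $d_3=Bp_1$, yet $K(d_1,B,3)$ has dimension two. This example also shows that the residuals need not be mutually orthogonal, since $\bar r_0^T\bar r_1=2$.

## The Truncated Generalized Conjugate Directions Algorithm

Fix an integer $m\ge0$ and let $\tau=\tau_k=\max(k-m,1)$. The GCD($m$) algorithm differs from GCD only in its third instruction: $x_k$ minimizes $q$ on

$$x_{\tau-1}+S_k,\qquad\text{where now } S_k=sp\{p_\tau,\dots,p_{k-1},d_k\}.$$

Dennis and Turner state the next result without proof. The argument above supplies one.

*Theorem 2 (Dennis and Turner):* Let $H$ be symmetric positive definite. The GCD($m$) algorithm has these properties.

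- (i) It stops at $x_{k-1}$ exactly when $x_{k-1}=x^*$.
- (ii) $x_k$ is the minimizer of $q$ on $x_{\tau-1}+sp\{p_\tau,\dots,p_k\}$.
- (iii) $p_k\ne0$.
- (iv) $\bar r_k^Tp_j=0$ for $\tau\le j\le k$.
- (v) $p_i^THp_j=0$ for $0<|i-j|\le m$.
- (vi) $\dim sp\{p_\tau,\dots,p_k\}=k-\tau+1$.
- (vii) $p_j^THp_j=p_j^T\bar r_{\tau-1}$ for $\tau\le j\le k$.

*Proof:*

Part (i) follows from $\bar r_{k-1}=H(x^*-x_{k-1})$. Both $x_k$ and $x_{k-1}=x_{\tau-1}+p_\tau+\dots+p_{k-1}$ lie in $x_{\tau-1}+S_k$, so $p_k\in S_k$. Therefore

$$x_k\in x_{\tau-1}+sp\{p_\tau,\dots,p_k\}\subseteq x_{\tau-1}+S_k,\qquad \bar r_k\perp S_k,$$

which gives (ii), (iv), and identity (2).

Taking $v=d_k$ in (2) proves (iii). Taking $v=p_i$ with $\tau_k\le i<k$ proves (v), since $\tau_{k-1}\le\tau_k$ makes (iv) applicable at step $k-1$. Thus $p_\tau,\dots,p_k$ are nonzero and mutually $H$-orthogonal, which gives (vi). For (vii), multiply

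$$\bar r_{\tau-1}=\bar r_k+H(p_\tau+\dots+p_k)$$

by $p_j^T$ and use (iv) and (v). •

Related local orthogonality and optimality properties, for methods defined by explicit recurrences with variable preconditioning, appear in Notay (2000) and in Lemmas 3.2 and 3.3 of Knyazev and Lashuk (2007).

## REFERENCES

DENNIS, J.E., Jr. and K. TURNER [1986]. Generalized conjugate directions, Technical Report 85-11 (December 1985, revised May 1986), Mathematical Sciences Department, Rice University.

EK, D. and A. FORSGREN [2021]. An optimization derivation of the method of conjugate gradients, arXiv:2011.02337.

HESTENES, M.R. and E. STIEFEL [1952]. Methods of conjugate gradients for solving linear systems, *J. Res. Nat. Bur. Standards*, vol. 49, pp. 409-436.

KNYAZEV, A.V. and I. LASHUK [2007]. Steepest descent and conjugate gradient methods with variable preconditioning, *SIAM J. Matrix Anal. Appl.*, vol. 29, pp. 1267-1280; arXiv:math/0605767.

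KURUZOV, I., I. DOROFEEV and A. GASNIKOV [2026]. Forgetting matters: when subspace optimization accelerates without the strong convexity parameter, arXiv:2611.00727.

NOTAY, Y. [2000]. Flexible conjugate gradients, *SIAM J. Sci. Comput.*, vol. 22, pp. 1444-1460.

SAAD, Y. [2003]. *Iterative Methods for Sparse Linear Systems*, second edition, SIAM, Philadelphia.

VANDENBERGHE, L. [n.d.]. Conjugate gradient method, lecture notes for ECE236C, University of California, Los Angeles.
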